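# Robust Routing Tables in Growing and Shrinking Topologies: Polylogarithmically Many Changes per Node

Claude

*Autonomous unpublished manuscript*

**Résumé** Combien de fois un routeur doit-il changer de successeur pour que les routes restent presque optimales ? Nous considérons un graphe orienté à $n$ sommets, de poids entiers entre $1$ et $W$, qui ne fait que croître ou que décroître. Nous maintenons en ligne une table de routage d'étirement $1+\varepsilon$ dont chaque entrée change $\varepsilon^{-1}\mathrm{polylog}(nW/\varepsilon)$ fois au total. L'algorithme est déterministe dans le cas croissant. Dans le cas décroissant, il est probabiliste et la borne vaut en espérance, pour toute évolution fixée à l'avance.

**Abstract** How often must a router change its next hop so that all routes stay nearly shortest? We consider an arbitrary digraph with $n$ nodes and integer weights between $1$ and $W$, which either only grows or only shrinks. We maintain online a routing table of stretch $1+\varepsilon$ towards a given destination in which *every* node changes its next hop $\varepsilon^{-1}\mathrm{polylog}(nW/\varepsilon)$ times over the whole evolution, whatever the number of updates. For growing networks the algorithm is deterministic. For shrinking networks it is randomized, and the bound holds in expectation for every evolution fixed in advance. We also show that approximation, monotonicity and, in the shrinking case, randomization are necessary.

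## 1 Introduction

When links are added to a network or removed from it, its routes have to be revised, and each revision perturbs the traffic. Berthomé, Gastal and Lisser [4] formalized this conflict as the Robust Routing in Changing Topologies problem, *RRCT*. Given a growing sequence of $s$ digraphs, one chooses a path in each of them and pays for the arcs that are used, installed and uninstalled. They proved NP-completeness, gave an $s$-approximation, and asked about constant transition costs. Behind their model lies a basic question: how much reconfiguration does nearly optimal routing require?

Three lines of work bear on this question. In the first, transition costs are part of the objective. Gupta, Talwar and Wieder [11] obtained polylogarithmic competitive ratios for matroid bases, while Fluschnik et al. [8] proved hardness results for paths.

In the second, one counts the changes made to a solution. Polylogarithmic amortized bounds are known for bipartite matchings under vertex arrivals [2]. By contrast, maximum arborescence forests may need $\Omega(n^2)$ changes under $O(n)$ arc insertions [6]. For exact shortest path trees, the number of changes caused by a single update can be minimized [15].

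In the third, started by Even and Shiloach [7], one minimizes computation time. Approximate single-source shortest paths in digraphs can be maintained in total time $\tilde O(n^2)$ under deletions [3]. Time almost linear in the number $m$ of arcs was reached for insertions by Liu [13], and for either kind of update by Cui et al. [5]. These data structures report paths on demand. Even for an explicitly stored table, a running time bound would limit only the total number of changes, and never below $m$. The algorithms of [10, 14] revise each distance estimate only polylogarithmically often, but they need the whole sequence in advance.

In this paper, we route all the nodes to a destination by a table of next hops, and we bound the number of changes *at each node*. Let $L=\log(n\log(nW)/\varepsilon)$. For stretch $1+\varepsilon$, we obtain online algorithms with the following guarantees.

- In a growing network, each node changes its next hop $O(\varepsilon^{-1}L^2\log(nW))$ times. The algorithm is deterministic (Theorem 2).
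- In a shrinking network, each node changes its next hop $O(\varepsilon^{-1}L^{11}\log(nW))$ times in expectation. The sequence is unknown to the algorithm, but must not depend on its random choices (Theorem 3).

To our knowledge, even a total of $\tilde O(n)$ changes was not known to be achievable online in weighted digraphs. We do not optimize the computation time, which is polynomial per update.

Our main result, for shrinking networks, uses several known ideas. Recursion on midpoints goes back to Savitch [16], and random midpoints were used to stabilize a path by Kumabe and Yoshida [12]. We also use the resampling rule of Geulen, Vöcking and Winkler [9], hitting sets for long paths [17], the online covering method of Alon et al. [1], and iterative reweighting [18].

Section 2 defines the problem and Section 3 gives lower bounds. Sections 4 and 5 treat growing and shrinking networks. Section 6 returns to the costs of *RRCT*, and Section 7 lists open questions.

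## 2 The Robust Routing Table Problem

### 2.1 Definition

Let $V$ be a set of $n\ge2$ nodes with a destination $d$, and let $0<\varepsilon\le1$. At stage $t\in\{1,\dots,s\}$, each ordered pair of distinct nodes has a weight $w_t(u,v)\in\{1,\dots,W\}\cup\{\infty\}$. An infinite weight means that the arc is absent. We write $D_t(v)$ for the distance from $v$ to $d$.

The sequence is *growing* if $w_{t+1}\le w_t$ for all $t$, and *shrinking* if $w_{t+1}\ge w_t$ for all $t$. A node that is not in the network is represented by an isolated node.

A *table* $\pi_t$ gives a next hop $\pi_t(v)$ to each $v\ne d$ with $D_t(v)<\infty$. Its other entries are empty. It has *stretch* $1+\varepsilon$ if, from each such $v$, the next hops lead to $d$ along a path of weight at most $(1+\varepsilon)D_t(v)$. Node $v$ *changes* at stage $t$ if $\pi_t(v)\ne\pi_{t-1}(v)$, where $\pi_0$ is empty.

**Robust Routing Table Problem**

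*Instance:* $V$, $d$, $W$, $\varepsilon$, and a sequence $w_1,\dots,w_s$ revealed one stage at a time.

*Task:* output a table $\pi_t$ of stretch $1+\varepsilon$ before seeing $w_{t+1}$, so that every node changes few times.

The number $s$ is not known. We write $\log$ for the binary logarithm, and $c(U)=\sum_{x\in U}c(x)$ for a function $c$ on the nodes. Running times count operations on real numbers, including roots, and "polynomial" means polynomial in $n$, $\log W$ and $1/\varepsilon$.

### 2.2 Example

Let $x$ have arcs of weight 1 to two nodes $a$ and $a'$, each of which has an arc to $d$. Table 1 describes a shrinking sequence.

| $t$ | $w_t(a,d)$ | $w_t(a',d)$ | best next hop of $x$ | stretch through $a$ |
|---|---|---|---|---|
| 1 | 10 | 11 | $a$ | 1 |
| 2 | 12 | 11 | $a'$ | 13/12 |
| 3 | 12 | 13 | $a$ | 1 |
| 4 | 14 | 13 | $a'$ | 15/14 |

**Table 1.** Exact and approximate routing

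Exact routing changes $x$ at every stage, whereas a small tolerance lets $x$ keep $a$. However, this tolerance cannot simply be granted to every node, because errors accumulate along a route. Nor does it help a node whose arc is deleted.

## 3 Problem Complexity

We first show that our assumptions are needed, and that a polylogarithmic number of changes cannot be avoided.

**Theorem 1.** *Let $n\ge4$.*

1. *With stretch 1, a growing or a shrinking sequence can force $n-3$ nodes to change $W-1$ times each.*
2. *Without monotonicity, $n-3$ nodes can be forced to change at every stage, for any finite stretch.*
3. *For every deterministic online algorithm, some shrinking sequence with unit weights forces a node to change $n-2$ times.*
4. *Assume $W\ge4/\varepsilon^2$ and $\varepsilon^{-1}\log W\le\sqrt n$. For every randomized online algorithm of stretch $1+\varepsilon$, some fixed shrinking sequence forces a node to change $\Omega(\varepsilon^{-1}\log W\log n)$ times in expectation.*

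*Proof.* For 1 and 2, take the example with $n-3$ copies of $x$. For 1, start with weights 1 and 2 on the arcs entering $d$, and raise the lighter one by 2 at each stage. Reversing this sequence gives a growing one. For 2, let only one of these two arcs be present at a time, alternately.

For 3 and 4, join one node $x$ to $n-2$ intermediate nodes, each with an arc of weight 1 to $d$. For 3, always delete the arc that $x$ uses.

For 4, put $\beta_1=\lceil2/\varepsilon\rceil$ and $\beta_{j+1}=\lfloor(1+\varepsilon)\beta_j\rfloor+1$. Then $(1+\varepsilon)\beta_j<\beta_{j+1}\le(1+2\varepsilon)\beta_j$, so we can choose $g=\Theta(\varepsilon^{-1}\log W)$ with $g\le\sqrt n$ and $\beta_g\le W+1$. Keep $g$ groups of $r=\lfloor(n-2)/g\rfloor$ arcs leaving $x$, and give weight $\beta_j-1$ to those of group $j$.

Node $x$ must use the first nonempty group. At each stage, delete a uniformly random arc of this group. When $k$ of its arcs remain, the one in use is deleted with probability $1/k$. The expected number of changes is thus at least $g\sum_{k\le r}1/k$, and some fixed sequence attains this bound. □

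## 4 Routing in Growing Topologies

When a route is too long, we redirect a prefix of a shortest path. Some of the redirected nodes gain much, and the others may gain little. Counters protect the nodes that have often been redirected for little gain.

**Theorem 2.** *For growing sequences, a deterministic online algorithm maintains a table of stretch $1+\varepsilon$ in which every node changes $O(\varepsilon^{-1}L^2\log(nW))$ times. It takes polynomial time per stage.*

*Proof.* Choose an integer $H=O(L)$ such that $2^H\ge n(1+G)$, where $G=4H\varepsilon^{-1}\ln(nW)$. Each node has a counter $c(v)$, initially 1. Let $D(v)$ be its current distance and $\ell(v)$ the current weight of its route.

At each stage, we first give every newly connected node a next hop on a shortest path. This creates no cycle, since previously connected nodes do not point to these nodes. We then repeat the following repair as long as some node $v$ has $\ell(v)>(1+\varepsilon)D(v)$.

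Let $v=v_0,\dots,v_r=d$ be a shortest path, and put $e_k=\ell(v_k)-D(v_k)$. For $0\le h\le H$, define

$$k_h=\min\{k: e_k\le(1-h/H)\,\varepsilon D(v)\},\qquad C_h=\sum_{k<k_h}c(v_k).$$

We have $1\le k_0\le\dots\le k_H\le r$. We maintain the invariant $c(V)\le2^H$. As $C_0\ge1$, some $h<H$ satisfies $C_{h+1}\le2C_h$. With $j=k_{h+1}$, the repair does three things:

- it sets $\pi(v_k)=v_{k+1}$ for all $k<j$;
- it resets $c(v_k)$ to 1 for $k<k_h$;
- it doubles $c(v_k)$ for $k_h\le k<j$.

By the definition of $j$, we have $e_k>e_j$ for all $k<j$. The route of $v_j$ contains no such $v_k$, since otherwise $\ell(v_j)\ge\ell(v_k)$ and $D(v_j)<D(v_k)$ would give $e_j>e_k$. Hence the new route of $v_k$ reaches $d$ and has weight $D(v_k)+e_j<\ell(v_k)$. Any other route is unchanged up to its first redirected node. So no cycle appears and no route gets longer.

For $k<k_h$, the gain $e_k-e_j$ exceeds $\varepsilon D(v)/H$, and the new weight is at most $2D(v)$. A reset therefore divides $\ell(v_k)$ by at least $1+\varepsilon/(2H)$. Route weights lie in $[1,nW]$ and never increase, so each node is reset at most $G$ times. Every repair resets $v_0$, so there are at most $nG$ repairs in all.

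In a repair, the doublings add $C_{h+1}-C_h\le C_h$ to $c(V)$. The resets remove $C_h$ and add 1 per reset node. Thus $c(V)\le n+nG\le2^H$, which proves the invariant. In particular, a counter is doubled at most $H$ times in a row. Each node changes at most $(G+1)(H+1)$ times. □

## 5 Routing in Shrinking Topologies

If a shrinking sequence were known in advance, we could apply Theorem 2 backwards in time. Online, we do not know which arcs will survive.

**Theorem 3.** *For shrinking sequences, a randomized online algorithm always maintains a table of stretch $1+\varepsilon$, in polynomial time per stage. For every sequence fixed in advance and every node, the expected number of changes of this node is $O(\varepsilon^{-1}L^{11}\log(nW))$.*

Each node is joined to $d$ through a hierarchy of hubs, by random walks that rarely change. Labels on these walks allow us to merge them into one table. Finally, a node that is often disturbed receives a high price, which excludes it from the low levels of the hierarchy. Prices depend on *expected* disturbances, so they reveal nothing about the random choices.

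### 5.1 Maintaining one walk

Consider a set of $N$ *states*. For each stage $t$ and each height $j\ge0$, let $A_t^j$ be a set of ordered pairs of states, called *admissible steps*. Assume that $A_{t+1}^j\subseteq A_t^j$, and that these sets do not depend on our random choices.

At stage $t$, a *$j$-walk* from $p$ to $p'$ is one of the following:

- the single step $(p,p')$, if it belongs to $A_t^j$;
- if $j\ge1$, a $(j-1)$-walk from $p$ to some state $r$, followed by a $(j-1)$-walk from $r$ to $p'$.

We store a walk together with this decomposition. For given $j,p,p'$, there are at most $N+1$ *options*. The single step has mass $m_t=1$ if it is admissible, and mass 0 otherwise. For $j\ge1$, the midpoint $r$ has mass

$$m_t(r)=\sqrt{Z_t^{j-1}(p,r)\,Z_t^{j-1}(r,p')}.$$

Let $M_t$ be the total mass of the options, and put $Z_t^j(p,p')=M_t/(N+1)$. By induction on $j$, all masses are nonincreasing in $t$, and $Z_t^j(p,p')>0$ exactly when a $j$-walk exists. In that case,

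$$(N+1)^{-(j+1)}\le Z_t^j(p,p')\le1.\tag{1}$$

To *sample* a $j$-walk, choose option $o$ with probability $m_t(o)/M_t$. If it is a midpoint, sample the two halves independently.

To *update* the walk from stage $t-1$ to stage $t$, provided $M_t>0$, keep its option $o$ with probability $m_t(o)/m_{t-1}(o)$. If a midpoint is kept, update the two halves independently. If the option is not kept, discard the whole walk and sample a new one. The *cost* of an update is the sum of $2^h$ over the discarded subwalks, where $h$ is the height at which the subwalk is discarded.

**Lemma 1.** *After each update, the walk has the distribution of a freshly sampled one. The expected total cost of all updates, as long as a $j$-walk exists, is at most $j(j+1)2^j\ln(N+1)$.*

*Proof.* We use induction on the height and on the stage. Option $o$ is present and kept with probability $m_t(o)/M_{t-1}$. The whole walk is resampled with probability $\rho=1-M_t/M_{t-1}$. Hence $o$ is present after the update with probability

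$$\frac{m_t(o)}{M_{t-1}}+\rho\,\frac{m_t(o)}{M_t}=\frac{m_t(o)}{M_t}.$$

In both cases, the halves are independent and have the required distributions.

Put $\Delta=\ln(M_{t-1}/M_t)$, so that $\rho\le\Delta$. We claim that the expected cost of one update is at most $j2^j\Delta$. For $j=0$, the step is still admissible and the cost is zero.

Let $j\ge1$. Resampling the whole walk contributes $2^j\rho$. If midpoint $r$ is kept, the values of $\Delta$ for its two halves sum to $2\ln(m_{t-1}(r)/m_t(r))$, because of the square root. By induction, the kept midpoints contribute at most

$$(j-1)2^j\sum_{r:\,m_t(r)>0}\frac{m_t(r)}{M_{t-1}}\ln\frac{m_{t-1}(r)}{m_t(r)}\le(j-1)2^j\sum_r\frac{m_{t-1}(r)-m_t(r)}{M_{t-1}}\le(j-1)2^j\rho.$$

This proves the claim. The values of $\Delta$ telescope over the stages, and (1) bounds their sum by $(j+1)\ln(N+1)$. □

### 5.2 Labels and prices

Each node $x$ has a *price* $c_t(x)$, defined in Section 5.5. Until then, we only use that prices do not depend on the random choices and satisfy

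$$c_1(x)=1,\qquad c_t(x)\le c_{t+1}(x)\le2c_t(x).$$

Set

$$K=\lceil\log(8n)\rceil,\qquad q=(1+\varepsilon)^{1/(2K+3)},\qquad\Gamma=2+\lfloor\log_q(nW)\rfloor.$$

Then $K=O(L)$ and $\Gamma=O(\varepsilon^{-1}L\log(nW))$. For $0\le i\le K+1$, define the *budget*

$$b_t^i(v)=q^{\,2(K+1-i)+\lceil\log_qD_t(v)\rceil},$$

with $b_t^i(d)=0$, and $b_t^i(v)=\infty$ if $D_t(v)=\infty$. For fixed $i$ and $v$, the budget is nondecreasing in $t$ and takes at most $\Gamma$ finite values. Moreover,

$$b_t^0(v)\le(1+\varepsilon)D_t(v).\tag{2}$$

Each state has a node and a label. There are two kinds of states:

- an *ordinary* state $(x,a)$ has node $x$ and a fixed label $a$, which is an integer power of $q^{1/n}$ in $[1,2nW]$;
- a *terminal* state $[x,i]$, with $1\le i\le K+1$, has node $x$ and label $b_t^i(x)$ at stage $t$.

The number $N$ of states is polynomial, and $\log N=O(L)$.

Let $p,p'$ have nodes $x,x'$ and current labels $a,a'$. The step $(p,p')$ belongs to $A_t^j$ in three cases:

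- $p=p'$;
- $p$ is ordinary, $x=x'$ and $a\ge a'$;
- $p$ is ordinary, $x\ne x'$, $a\ge a'+w_t(x,x')$ and $c_t(x)\le2^j$.

A step of the third kind is a *move leaving $x$*, and its price is $c_t(x)$. Weights, prices and terminal labels never decrease, so $A_{t+1}^j\subseteq A_t^j$. By induction on $j$, the moves of a $j$-walk have total price at most $2^j$.

**Lemma 2.** *Let $0\le i\le K$. Let $v=x_0,\dots,x_r=u$ be a prefix of a shortest path from $v\ne d$ to $d$ at stage $t$, with $\sum_{k<r}c_t(x_k)\le2^{i-2}$. Then there is an $i$-walk from $(v,b_t^i(v))$ to $[u,i+1]$ at stage $t$.*

*Proof.* If $r=0$, a single step suffices. Otherwise, put $a_r=b_t^{i+1}(u)$. For $k=r-1,\dots,1$, let $a_k$ be the least integer power of $q^{1/n}$ that is at least $a_{k+1}+w_t(x_k,x_{k+1})$. By downward induction,

$$a_k\le q^{\,2(K-i)+1+(r-k)/n}D_t(x_k).$$

Since $r<n$, we get $a_1+w_t(x_0,x_1)\le q^{2(K-i)+2}D_t(v)\le b_t^i(v)$. Hence

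$$(v,b_t^i(v)),\ (x_1,a_1),\ \dots,\ (x_{r-1},a_{r-1}),\ [u,i+1]$$

are states, and consecutive ones satisfy the label condition for a move.

It remains to choose the heights. In $[0,2^i)$, lay out consecutive intervals of lengths $4c_t(x_0),\dots,4c_t(x_{r-1})$. The interval of $x_k$ contains an aligned dyadic interval $I_k$ of length $2^{\lceil\log c_t(x_k)\rceil}$. Complete the $I_k$ by unit intervals to a partition of $[0,2^i)$. Its parts are the leaves of a binary tree of dyadic intervals, in which length $2^h$ corresponds to height $h$. Place the move leaving $x_k$ at leaf $I_k$, and steps of the form $(p,p)$ at the other leaves. Every step is then admissible at its height. □

### 5.3 Selection of the hubs

For each level $0\le i\le K$ and each node $v$, we maintain a nondecreasing variable $y_i(v)$. We fix $y_0(v)=1$, and the other variables start at $1/n$.

At stage $t$, each node $v\ne d$ with $D_t(v)<\infty$ has one *current client* $\kappa=(i,v,b,\alpha)$ at each level $i$. Here $b=b_t^i(v)$, and $\alpha=\alpha_\kappa$ is the largest integer power of 2 not exceeding $y_i(v)$. A client is current during an interval of stages. Its set of possible hubs is

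$$R_t(\kappa)=\{u\in V:\text{ at stage }t\text{ there is an }i\text{-walk from }(v,b)\text{ to }[u,i+1]\}.$$

This set only shrinks. By Lemma 2, it contains $v$ while $\kappa$ is current.

A client of level $i<K$ also has variables $z_\kappa(u)$ for $u\in V$, which start at $1/n$. Put $F=8K\Gamma$. At each stage we process the levels $i=0,\dots,K-1$ in order, and run the following loop for each current client of level $i$.

> While $\sum_{u\in R_t(\kappa)}\min\{z_\kappa(u),y_{i+1}(u)\}<1$, do the following for every $u\in R_t(\kappa)$. If $z_\kappa(u)\le y_{i+1}(u)$, double $z_\kappa(u)$. Otherwise, multiply $y_{i+1}(u)$ by $1+\alpha_\kappa/F$.

Only variables smaller than 1 are increased. By induction on the level, all variables stay below 2, and $1/(2n)<\alpha_\kappa\le1$. Each iteration increases $z_\kappa(v)$ or $y_{i+1}(v)$, so the loop stops after polynomially many iterations. This part of the algorithm is deterministic.

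**Lemma 3.** *Assume $c_t(V)\le2n$. At the end of stage $t$,*

$$\sum_\kappa\alpha_\kappa=O(L^2\Gamma n/2^i)\quad(i\le K),\qquad\sum_\kappa\alpha_\kappa z_\kappa(V)=O(L^3\Gamma n/2^i)\quad(i<K),$$

*where the sums range over all clients of level $i$ created so far.*

*Proof.* Fix $i<K$. We first construct a small set $S_i$ that contains, for every client $\kappa$ of level $i$, a node $u_\kappa$ that was a possible hub whenever $\kappa$ was current.

Consider a pair $(v,b)$ occurring in such a client. Let $\tau\le t$ be the last stage with $b_\tau^i(v)=b$, and take a shortest path from $v$ to $d$ at stage $\tau$. Let $Q$ be the set of its nodes whose predecessors on the path have total $c_t$-price at most $2^{i-2}$. Since $c_\tau\le c_t$, Lemma 2 shows that $Q$ consists of possible hubs at stage $\tau$, and hence at all earlier stages. Moreover, either $d\in Q$ or $c_t(Q)>2^{i-2}$.

There are at most $n\Gamma$ such sets $Q$. Draw $\lceil8n2^{-i}\ln(2n\Gamma)\rceil$ nodes independently, with probabilities proportional to $c_t$, and add $d$. Each $Q$ is missed with probability at most $1/(2n\Gamma)$, so some outcome $S_i$ meets them all. As $2^i\le16n$, we have $1\le|S_i|\le\sigma/2^i$ for some $\sigma=O(nL)$ that is independent of $i$ and at least $n$.

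Now put $T_i=\sum_\kappa\alpha_\kappa$ and

$$\Phi_i=\sum_\kappa\alpha_\kappa z_\kappa(V)+F\,y_{i+1}(V).$$

The initial values contribute $T_i+F$ to $\Phi_i$. An iteration for $\kappa$ adds less than $\alpha_\kappa$, by the loop condition. It also increases one of the two variables of $u_\kappa$:

- the variable $z_\kappa(u_\kappa)$ is doubled at most $\log(2n)$ times;
- for a fixed $u\in S_i$, the values $\alpha_\kappa$ of the iterations that increase $y_{i+1}(u)$ sum to at most $F\log(2n)$, because $\log(1+\xi)\ge\xi$ on $[0,1]$.

Since $1+\log(2n)\le K$, it follows that

$$\Phi_i\le K\,(T_i+F\sigma/2^i).\tag{3}$$

For fixed $v$ and $b$, the values of $\alpha$ are distinct powers of 2 not exceeding $y_i(v)$. Hence $T_i\le2\Gamma y_i(V)$, and this also holds for $i=K$. Dividing (3) by $F$ gives

$$y_{i+1}(V)\le y_i(V)/4+K\sigma/2^i.$$

Starting from $y_0(V)=n$, induction yields $y_i(V)\le4K\sigma/2^i$. Thus $T_i\le8K\Gamma\sigma/2^i$, and (3) gives $\Phi_i\le16K^2\Gamma\sigma/2^i$. □

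### 5.4 Construction of the table

A *leg* at stage $t$ is a pair $(\kappa,u)$, where $\kappa=(i,v,b,\alpha)$ is current and $u\in R_t(\kappa)$. At level $K$, we only allow $u=d$. A leg exists during an interval of stages. Throughout this interval, it maintains an $i$-walk from $(v,b)$ to $[u,i+1]$ as in Section 5.1, with its own independent random choices.

At the start, we draw independent uniform thresholds $\theta_i(v)\in[0,1]$. Let $\Lambda\ge1$ be a parameter fixed below. Node $v$ is a *hub of level $i$* if $\theta_i(v)\le\Lambda y_i(v)$. The leg $(\kappa,u)$ is *active* if $v$ is a hub of level $i$ and, when $i<K$,

$$\theta_{i+1}(u)\le\Lambda\min\{z_\kappa(u),y_{i+1}(u)\}.\tag{4}$$

A *failure* occurs if some current client of level less than $K$ has no $u\in R_t(\kappa)$ satisfying (4). At the first failure, we permanently replace all thresholds by 0, which makes every leg active. In all cases, an active leg stays active until it ceases to exist.

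For $x\ne d$, consider the moves leaving $x$ in the active legs. Choose one whose starting label is smallest, breaking ties by a fixed order on the node it enters. Let $\lambda(x)$ be this label and $\pi_t(x)$ the node entered. If there is no such move, the entry is empty and $\lambda(x)=\infty$. Put $\lambda(d)=0$.

**Lemma 4.** *If $c_t(V)\le2n$, then $\pi_t$ is a table of stretch $1+\varepsilon$.*

*Proof.* Every hub $v\ne d$ of level $i$ with $D_t(v)<\infty$ has an active leg of level $i$. For $i<K$, this follows from the treatment of failures. For $i=K$, it follows from Lemma 2, since $c_t(V)\le2^{K-2}$.

We claim that every state on an active leg, with node $x$ and label $a$, satisfies $\lambda(x)\le a$. We use downward induction on the level $i$. The leg ends at a state $[u,i+1]$. If $u=d$, the claim holds for this state. Otherwise, (4) shows that $u$ is a hub of level $i+1$. Its budget is finite, so it has an active leg starting at $(u,b_t^{i+1}(u))$, and the induction hypothesis applies.

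Now go backwards along the leg. At the start of a move, the claim holds by the definition of $\lambda$. Any other step keeps the node and does not increase the label. This proves the claim.

Applying it to the end of the move chosen at $x$ gives

$$\lambda(x)\ge w_t(x,\pi_t(x))+\lambda(\pi_t(x)).$$

So the next hops from any node with finite $\lambda(x)$ lead to $d$, with total weight at most $\lambda(x)$. Every node is a hub of level 0. Hence $\lambda(x)\le b_t^0(x)$ whenever $D_t(x)<\infty$, and (2) concludes the proof. □

We now choose $\Lambda$. There are at most $K(K+1)n\Gamma$ clients, and each has at most $n$ different sets $R_t(\kappa)$ while it is current. At the first stage of such a set, the minima in (4) sum to at least 1. The probability that no node satisfies (4) is then at most $e^{-\Lambda}$. Afterwards, the minima only increase. The probability of ever failing is therefore at most $K(K+1)n^2\Gamma e^{-\Lambda}$.

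The table changes only when a leg is activated, disappears or resamples a subwalk. Each of the first two events occurs at most once per leg. By Lemma 1, the number of changes of any node is thus bounded by a random variable that has expectation $2^{O(L)}$ and is independent of the thresholds. Failure depends only on the thresholds. We can therefore fix $\Lambda=O(L)$ so that **executions with a failure contribute at most 1 to the expected number of changes of any node**.

### 5.5 Update of the prices

In this subsection, activity always refers to the original thresholds, without the replacement made after a failure.

Let $\nu_t(x)$ count the moves leaving $x$ that are inserted or removed at stage $t$. This includes all such moves in a leg that becomes active, and in an active leg that disappears. For a leg active at both $t-1$ and $t$, it includes those in the discarded subwalks and in their replacements. With a parameter $B\ge1$, we define

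$$\mu_t(x)=\mathbb E[\nu_t(x)],\qquad c_{t+1}(x)=c_t(x)\left(1+\frac{\min\{1,\mu_t(x)\}}{B}\right).\tag{5}$$

The expectation is over all thresholds and walks, and is not conditioned on the actual execution. By induction, $c_{t+1}$ is a deterministic function of $w_1,\dots,w_t$. The assumptions of Section 5.2 are therefore satisfied.

**Lemma 5.** *For a suitable $B=O(L^9\Gamma)$, we have $c_t(V)\le2n$ for all $t\le s+1$.*

*Proof.* We have $c_1(V)=n$. Assume $c_t(V)\le2n$. A $j$-walk inserted at stage $\tau$ has $c_\tau$-price at most $2^j$. A $j$-walk removed at stage $\tau$ was admissible at stage $\tau-1$, so its $c_\tau$-price is at most $2^{j+1}$. By Lemma 1, the activation, updates and disappearance of one leg of level $i$ thus involve moves of expected total price $O(L^32^i)$. This holds for any values of the thresholds.

For $i<K$, the leg $(\kappa,u)$ is active at some stage up to $t$ with probability at most $2\Lambda^2\alpha_\kappa z_\kappa(u)$, where $z_\kappa(u)$ is taken at the end of stage $t$. For $i=K$, this probability is at most $2\Lambda\alpha_\kappa$. Lemma 3 now gives

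$$\sum_{\tau\le t}\sum_{x\in V}c_\tau(x)\mu_\tau(x)\le\sum_{i=0}^KO(L^32^i)\cdot\Lambda^2\cdot O(L^3\Gamma n/2^i)\le CL^9\Gamma n,$$

where the absolute constant $C\ge1$ depends on neither $B$ nor $t$. Take $B=CL^9\Gamma$. Summing the increments in (5) yields $c_{t+1}(V)\le n+n$. □

*Proof of Theorem 3.* Lemmas 4 and 5 give the stretch. In an execution without failure, node $x$ can change at stage $t$ only if $\nu_t(x)\ge1$. This event has probability at most $\min\{1,\mu_t(x)\}$. By (5) and Lemma 5, the expected number of changes of $x$ is at most

$$1+\sum_{t=1}^s\min\{1,\mu_t(x)\}\le1+B\log c_{s+1}(x)\le1+B\log(2n)=O(\varepsilon^{-1}L^{11}\log(nW)).$$

It remains to check the running time. The values $Z_t^j$ take $O(KN^3)$ operations and determine the sets $R_t(\kappa)$. There are polynomially many legs and loop iterations, and each walk has at most $2^K\le16n$ steps. Only the computation of $\mu_t(x)$ needs an explanation.

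Fix $x$. Let $g_t^j(p,p')$ be the expected number of moves leaving $x$ in a sampled $j$-walk, and let $g_t(o)$ be the same expectation given option $o$. The latter is 0 or 1 for a single step, and a sum of two values at height $j-1$ for a midpoint. Averaging over the options gives $g_t^j$.

Let $f_t^j(p,p')$ be the expected number of such moves inserted or removed by an update. Then $f_t^0=0$, and Lemma 1 gives

$$f_t^j(p,p')=\sum_o\frac{m_{t-1}(o)-m_t(o)}{M_{t-1}}\bigl(g_{t-1}(o)+g_t^j(p,p')\bigr)+\sum_r\frac{m_t(r)}{M_{t-1}}\bigl(f_t^{j-1}(p,r)+f_t^{j-1}(r,p')\bigr),$$

where terms with coefficient zero are omitted.

Finally, let $P_t$ be the probability that a given leg is active at stage $t$. It is zero if the leg does not exist, and a product of at most two known factors otherwise. A leg that exists at stage $t$ contributes $P_{t-1}f_t+(P_t-P_{t-1})g_t$ to $\mu_t(x)$. A leg that disappears contributes $P_{t-1}g_{t-1}$. All these quantities are computed in polynomial time. □

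## 6 Relationship with *RRCT*

As in [4], let $\iota(e)\ge0$ and $\delta(e)\ge0$ be the costs of installing and uninstalling arc $e$. We charge them whenever an arc enters or leaves the table. Let $\Psi$ be the bound of Theorem 2 or Theorem 3, according to the case.

**Corollary 1.** *For a fixed growing or shrinking sequence, our tables have stretch $1+\varepsilon$ and expected total transition cost at most*

$$\Psi\sum_{v\in U}\ \max_u\bigl(\iota(v,u)+\delta(v,u)\bigr),$$

*where $U$ is the set of nodes other than $d$ that reach $d$ at some stage. If $\iota\equiv a>0$ and $\delta\equiv b$, this is at most $(1+b/a)\Psi$ times the transition cost of any sequence of tables.*

*Proof.* Each change of $v$ installs at most one arc, and this installation is undone at most once. For constant costs, any sequence of tables pays at least $a|U|$. □

The algorithms do not need to know $\iota$ and $\delta$. Note that the corollary concerns tables, in which an arc stays installed when the route of one particular origin leaves it. It is not an approximation result for the single path of [4].

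## 7 Conclusion

We have shown that nearly shortest routing in a growing or shrinking network needs only polylogarithmically many changes at each node. In the shrinking case, this holds in expectation for sequences fixed in advance. Running one copy per destination gives the same bound for every entry of a full routing table. If the evolution consists of $k$ announced monotone periods, restarting multiplies the bound by $k$. By Theorem 1, a factor of order $k$ is unavoidable.

Several questions remain. The exponent in Theorem 3 is far from the lower bound, and we do not know whether a bound for each node is compatible with almost linear total time. Finally, when deletions may depend on the table, a node can be forced to use all its arcs. It is open whether $\tilde O(m)$ changes in total suffice in that case.
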